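\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Bayesian Learning in Episodic Zero-Sum Games without Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit posterior sampling in episodic zero-sum Markov games whose transitions and rewards are unknown. Yueh, Zhao, Nayyar and Jain bounded the expected regret of this algorithm by $37HS\sqrt{ABKH\log(SABKH)}$ in two settings: (i) self-play, and (ii) play against any learning algorithm. Here there are $K$ episodes of $H$ steps, $S$ states, and $A$ and $B$ actions for the two players. We give a short, self-contained proof of both results, for every prior, with the constant $20$ in place of $37$. The proof needs no empirical model, confidence set or Bellman operator, and it invokes no concentration inequality. It compares the sampled game with the true game directly. Both games assign non-negligible probability to the observed outcome counts, and the multinomial theorem then forces them to be close.
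\end{abstract}

\begin{IEEEkeywords}
Posterior Sampling, Markov Games, Method of Types
\end{IEEEkeywords}

\section{Introduction}
In a zero-sum Markov game \cite{shapley}, two players with opposite interests jointly control a Markov chain. Over a finite horizon, backward induction yields an equilibrium, provided that the transitions and rewards are known \cite{basar}. If they are not, the players have to learn them from repeated play.

Posterior sampling \cite{thompson} is a natural way to do so. Before each episode, a player draws a game from the posterior and follows its equilibrium policy in that game. Yueh, Zhao, Nayyar and Jain \cite{yueh} proved that this player has sublinear expected regret. Their proof expands the regret into Bellman errors and surrounds an empirical model with a confidence set. It then splits on whether the true and sampled games lie in that set, and compares each of them with the empirical model. Two estimates are imported. The coverage probability comes from \cite[Lemma 17]{jaksch}, which rests on Hoeffding's inequality and the $\ell_1$ deviation bound of \cite{weissman}. The sum of the confidence widths comes from \cite[Appendix B]{osband13}.

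In this paper, we prove both theorems of \cite{yueh} from first principles, with the bound
\[
20HS\sqrt{ABKH\log(SABKH)}.
\]
The whole confidence-set argument is replaced by one observation. Let $L(p,c)$ be the probability that $n$ independent draws from $p$ produce the count vector $c$. Then
\[
\sqrt{L(p,c)L(q,c)}\le\Big(\sum_y\sqrt{p(y)q(y)}\Big)^{n},
\]
because the left side is a single term in the expansion of the right side. So two distributions that are far apart cannot both explain the same counts. The true game explains the observed counts, in the sense that the mean of $1/L$ is at most the number of possible count vectors. A posterior sample explains them equally well, since it has the same joint law with the data.

\emph{Related Literature:}
The closest work is \cite{yueh}, which adapts the single-agent analysis of \cite{osband13,russo}. Sharper single-agent rates are available for Dirichlet priors \cite{osband17} and for arbitrary priors \cite{goo}. The latter proof adds a variance argument to Bernstein-type confidence sets. Posterior sampling has also been analyzed in infinite-horizon zero-sum games \cite{jahromi} and in matrix games \cite{odonoghue,abe}. Likelihood arguments appear in \cite{tang}, through confidence sets and a discretized model class, and in \cite{agarwal,qiu}, through Hellinger bounds for optimistically modified posteriors.

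Several of our ingredients are borrowed. Exchanging the true model for the sample is the idea of \cite{russo,osband13}, and the reduction \eqref{eq:upper}--\eqref{eq:lower} for games is that of \cite{yueh}. Lemma~\ref{lem:coupling} is a coupling form of the simulation lemma \cite{kearns}. Random rounding of rewards is used in \cite{agrawal}. Summing over count vectors is the method of types \cite{csiszar}, which gives similar moment bounds in PAC-Bayesian theory \cite{seeger,maurer}. Inequality \eqref{eq:lecam} is Le Cam's \cite[Section 2.4]{tsybakov}, and the sum over visits in Lemma~\ref{lem:sum} is the pigeonhole argument of \cite{jaksch,osband13}. Each of these is proved below in the form we need. Our contribution is the direct comparison of sample and truth in Lemma~\ref{lem:key}, which we have not seen in earlier regret analyses.

\emph{Notation:} Logarithms are natural, $0^0=1$ and $1/0=\infty$. The total variation distance between distributions on a finite set is $d(p,q)=\frac12\sum_y|p(y)-q(y)|$. For a vector $c$ of nonnegative integers with sum $n$, we write $\binom nc=n!/\prod_y c(y)!$.

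\section{System Model}
We use the model of \cite{yueh}. The state space $\mathcal S$ and the action spaces $\mathcal A,\mathcal B$ have finite sizes $S,A,B$. These sets, the horizon $H$ and the initial distribution $\rho$ are known. A game is a pair $M=(\theta,R)$, where $\theta(\cdot|s,a,b)$ is a distribution on $\mathcal S$ and $R(s,a,b)$ is a distribution on $[-1,1]$.

Play lasts for $K$ episodes, or $T:=KH$ steps. Episode $k$ occupies the times $t_k\le t<t_{k+1}$, where $t_k=(k-1)H+1$, and starts from $s_{t_k}\sim\rho$. At time $t$ the players see $s_t$ and simultaneously choose $a_t\in\mathcal A$ and $b_t\in\mathcal B$. Player 2 then pays $r_t\sim R(s_t,a_t,b_t)$ to player 1. Unless the episode is over, the state moves to $s_{t+1}\sim\theta(\cdot|s_t,a_t,b_t)$. A policy assigns a distribution over a player's actions to each state and each step of an episode.

\subsection{Dynamic game preliminaries}
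Let $\E^M_{\mu,\nu}$ denote expectation over one episode of $M$ in which the players follow the policies $\mu$ and $\nu$, and let
\[
J^M_{\mu,\nu}:=\E^M_{\mu,\nu}[r_1+\dots+r_H].
\]
The max-min dynamic program \cite[Chapter 6]{basar}, with a fixed measurable tie-breaking rule, returns an equilibrium pair $(\mu^M,\nu^M)$. Write $v(M):=J^M_{\mu^M,\nu^M}$. By the definition of equilibrium,
\begin{equation}\label{eq:saddle}
J^M_{\mu,\nu^M}\le v(M)\le J^M_{\mu^M,\nu}\quad\text{for all }\mu,\nu.
\end{equation}

\subsection{Learning Algorithms and Regret definition}
Both players observe the history $h_t=(s_\tau,a_\tau,b_\tau,r_\tau)_{\tau<t}$. A learning algorithm selects a player's policy for episode $k$ from $h_{t_k}$ and independent private randomness. If $M^*$ is the true game and $\mu_k,\nu_k$ are the selected policies, then the regret of player 1 is
\[
\mathrm{Regret}(K):=\sum_{k=1}^K\Delta_k,\qquad
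\Delta_k:=v(M^*)-J^{M^*}_{\mu_k,\nu_k}.
\]

\begin{remark}
As in \cite{yueh}, a learning algorithm sees $M^*$ only through the history. An opponent who is told $M^*$ can inflict linear regret on posterior sampling \cite{odonoghue}.
\end{remark}

\subsection{Bayesian Framework}
The true game is drawn from an arbitrary prior $f_1$, which may correlate all transitions and rewards. In \cite{yueh} the reward distributions belong to a parametric family, but the parametrization plays no role here. Let $f_k$ be the conditional law of $M^*$ given $h_{t_k}$. Actions depend on $M^*$ only through the history, so $f_k$ is the prior reweighted by the likelihood of the observed rewards and transitions.

\section{Posterior sampling algorithm}
Algorithm~\ref{alg:ps} is the algorithm of \cite{yueh}. When both players use it, they draw their samples independently given the history.

\begin{algorithm}[H]
\caption{Posterior sampling for player $i\in\{1,2\}$}
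\label{alg:ps}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Form the posterior $f_k$ and draw $M^i_k\sim f_k$.
\State If $i=1$, follow $\mu_k=\mu^{M^1_k}$ during episode $k$.
\State If $i=2$, follow $\nu_k=\nu^{M^2_k}$ during episode $k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following are Theorems 1 and 2 of \cite{yueh}, with $37$ lowered to $20$.

\begin{theorem}\label{thm:self}
When both players follow Algorithm~\ref{alg:ps},
\[
|\E[\mathrm{Regret}(K)]|\le 20HS\sqrt{ABKH\log(SABKH)}.
\]
\end{theorem}

\begin{theorem}\label{thm:arb}
When player 1 follows Algorithm~\ref{alg:ps} and player 2 follows any learning algorithm,
\[
\E[\mathrm{Regret}(K)]\le 20HS\sqrt{ABKH\log(SABKH)}.
\]
\end{theorem}

\section{Analysis}
If $SABT=1$, neither player has a choice and the regret is zero. We therefore assume that $\ell:=\log(SABT)\ge\log2$. Fix a player who follows Algorithm~\ref{alg:ps} and write $M_k$ for that player's sample. The other player may use any learning algorithm.

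We first describe each step by a symbol from a finite set. For the analysis only, let $u_1,\dots,u_T$ be uniform on $[-1,1]$, independent of each other and of everything else. Round $r_t$ to $\tilde r_t=1$ if $u_t\le r_t$, and to $\tilde r_t=-1$ otherwise. Rounding preserves the mean. Let $e_t=1$ at the last step of an episode, where no transition is observed, and $e_t=0$ elsewhere. The \emph{cell} visited at time $t$ and its \emph{outcome} are
\[
x_t:=(s_t,a_t,b_t,e_t),\qquad
y_t:=\begin{cases}(\tilde r_t,s_{t+1})&\text{if }e_t=0,\\(\tilde r_t,s_t)&\text{if }e_t=1.\end{cases}
\]
There are $X:=2SAB$ cells and $2S$ outcomes. In a game $M$, a visit to $x$ produces an outcome with a law $p^M_x$ that does not depend on the past.

Let $C_k(x)$ be the vector that counts how often each outcome occurred at $x$ before episode $k$. Its sum $N_k(x)$ is the number of visits to $x$ before that episode. Given $h_{t_k}$ and the $u_t$, these counts are fixed and both $M_k$ and $M^*$ have law $f_k$. Hence
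\begin{equation}\label{eq:ps}
(M_k,C_k(x))\ \text{ has the same law as }\ (M^*,C_k(x)).
\end{equation}
Our main lemma controls $d_k(x):=d(p^{M_k}_x,p^{M^*}_x)$.

\begin{lemma}[Sample versus truth]\label{lem:key}
For every $k\le K$ and every cell $x$,
\[
\E\exp\big(\tfrac12N_k(x)\,d_k(x)^2\big)\le T^{2S}.
\]
\end{lemma}

\begin{proof}
For a distribution $p$ on outcomes and a count vector $c$ with sum $n$, let $L(p,c):=\binom nc\prod_yp(y)^{c(y)}$. Given a second distribution $q$, put $\beta:=\sum_y\sqrt{p(y)q(y)}$. Applying Cauchy--Schwarz to $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ gives
\begin{equation}\label{eq:lecam}
d(p,q)^2\le\tfrac14(2-2\beta)(2+2\beta)=1-\beta^2,
\end{equation}
so $\beta\le e^{-d(p,q)^2/2}$. Also $\sqrt{L(p,c)L(q,c)}\le\beta^n$, since the left side is one term of the multinomial expansion of $\beta^n$. Taking reciprocals and using the AM--GM inequality,
\begin{equation}\label{eq:two}
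e^{n\,d(p,q)^2/2}\le\frac1{2L(p,c)}+\frac1{2L(q,c)}.
\end{equation}

Now condition on $M^*$ and take $p=p^{M^*}_x$. Each visit to $x$, if it takes place, has an outcome with law $p$ given the past. By the chain rule, the probability that $x$ is visited at least $n$ times, with first outcomes $w_1,\dots,w_n$, is at most $\prod_jp(w_j)$. Summing over the $\binom nc$ sequences with counts $c$ gives $\Prob(C_k(x)=c\mid M^*)\le L(p,c)$. Therefore
\[
\E\Big[\frac1{L(p,C_k(x))}\,\Big|\,M^*\Big]
=\sum_c\frac{\Prob(C_k(x)=c\mid M^*)}{L(p,c)}\le T^{2S},
\]
where the sum is over the vectors $c$ of positive probability, all of which lie in $\{0,\dots,T-1\}^{2S}$. Thus $1/L(p^{M^*}_x,C_k(x))$ has mean at most $T^{2S}$. By \eqref{eq:ps}, so does $1/L(p^{M_k}_x,C_k(x))$. Take expectations in \eqref{eq:two} with $q=p^{M_k}_x$ and $c=C_k(x)$.
\end{proof}

The next lemma passes from outcomes to total rewards.

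\begin{lemma}[Coupling]\label{lem:coupling}
For all games $M,M'$ and policies $\mu,\nu$,
\[
\big|J^M_{\mu,\nu}-J^{M'}_{\mu,\nu}\big|\le2H\,\E^{M'}_{\mu,\nu}\Big[\sum_{t=1}^Hd(p^M_{x_t},p^{M'}_{x_t})\Big].
\]
\end{lemma}

\begin{proof}
Generate the cells and outcomes of one episode in both games, from a common initial state. As long as all outcomes have agreed, use the same actions in both runs. At the common cell $x$, couple the two outcomes so that both equal $y$ with probability $\min\{p^M_x(y),p^{M'}_x(y)\}$. They then differ with probability $d(p^M_x,p^{M'}_x)$. After a disagreement, let the runs continue independently.

The first disagreement occurs at step $t$ with probability at most $\E^{M'}_{\mu,\nu}[d(p^M_{x_t},p^{M'}_{x_t})]$. The two totals of rounded rewards have means $J^M_{\mu,\nu}$ and $J^{M'}_{\mu,\nu}$. They are equal if there is no disagreement, and they never differ by more than $2H$.
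\end{proof}

It remains to add up the errors over the episodes.

\begin{lemma}\label{lem:sum}
We have
\[
G:=\sum_{k=1}^K\E\big|J^{M_k}_{\mu_k,\nu_k}-J^{M^*}_{\mu_k,\nu_k}\big|\le20HS\sqrt{ABT\ell}.
\]
\end{lemma}

\begin{proof}
Let $W:=\max_{k\le K,\,x}\sqrt{N_k(x)}\,d_k(x)$. Use Jensen's inequality, bound the maximum by a sum, and apply Lemma~\ref{lem:key}:
\[
e^{(\E W)^2/2}\le\E e^{W^2/2}\le KXT^{2S}\le(SABT)^{2S+2}\le e^{4S\ell}.
\]
Hence $\E W\le\sqrt{8S\ell}$.

Let $n_x$ be the total number of visits to $x$. If the $j$th visit falls in episode $k$, then $N_k(x)\ge j-H$. So $d_k(x)\le W/\sqrt{j-H}$ when $j>H$, while $d_k(x)\le1$ always. Since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and $\sum_xn_x=T$,
\begin{align*}
\sum_{k=1}^K\sum_{t=t_k}^{t_{k+1}-1}d_k(x_t)&\le\sum_x\big(H+2W\sqrt{n_x}\big)\\
&\le HX+2W\sqrt{XT}.
\end{align*}
Given $(M^*,M_k,\mu_k,\nu_k)$, episode $k$ is a run of $M^*$ under $\mu_k,\nu_k$. Lemma~\ref{lem:coupling} with $M=M_k$ and $M'=M^*$ therefore yields
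\begin{align*}
G&\le2H^2X+4H\sqrt{XT}\,\E W\\
&\le2H^2X+16HS\sqrt{ABT\ell}.
\end{align*}
Trivially $G\le2HK$ as well, so the term $2H^2X$ may be replaced by
\[
\min\{2H^2X,2HK\}\le2H\sqrt{XT}\le4HS\sqrt{ABT\ell}.
\]
Here we bounded the minimum by the geometric mean and used $S\ell\ge\log2>1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:self}}
By \eqref{eq:ps}, $\E[v(M^*)]=\E[v(M^1_k)]$. Since $\mu_k=\mu^{M^1_k}$, the right inequality in \eqref{eq:saddle} gives
\begin{equation}\label{eq:upper}
\E[\Delta_k]\le\E\big[J^{M^1_k}_{\mu_k,\nu_k}-J^{M^*}_{\mu_k,\nu_k}\big].
\end{equation}
Likewise $\E[v(M^*)]=\E[v(M^2_k)]$ and $\nu_k=\nu^{M^2_k}$, so the left inequality in \eqref{eq:saddle} gives
\begin{equation}\label{eq:lower}
\E[\Delta_k]\ge\E\big[J^{M^2_k}_{\mu_k,\nu_k}-J^{M^*}_{\mu_k,\nu_k}\big].
\end{equation}
Sum over $k$ and apply Lemma~\ref{lem:sum} once for each player. \hfill$\square$

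\subsection{Arbitrary Opponent/Proof of Theorem \ref{thm:arb}}
Inequality \eqref{eq:upper} and Lemma~\ref{lem:sum} for player 1 hold whichever learning algorithm player 2 uses. Summing \eqref{eq:upper} over $k$ proves the theorem. \hfill$\square$

\section{Conclusions}
We have reproved the regret bounds of \cite{yueh}, at the same rate and with a smaller constant. All of the statistical work is done by Lemma~\ref{lem:key}, which needs only a multinomial expansion and a count of the possible count vectors. That lemma does not use the zero-sum structure or the rule by which cells are visited. It therefore applies to any Bayesian model in which finitely many distributions on a finite set are sampled adaptively.

\end{document}
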